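# Strong Duality Revisited: A Short Proof for Feasible Normalized Cut Relaxations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Relaxed Normalized Cuts with linear grouping constraints can be solved by a search over one Lagrange multiplier. The justification is a strong duality theorem of Eriksson, Olsson and Kahl for a ratio of quadratic forms, in which the denominator and the norm constraint are positive semidefinite. We give a short, self-contained proof. Its one substantial step is to choose the multiplier so that the Lagrangian is affine along a chord of the constraint surface. The proof requires a feasible problem and the strict feasibility condition on which the original argument also relies. This condition is missing from the printed theorem, which is false without it. For feasible problems that violate it, a second short argument shows that either there is no gap or the dual function is identically $-\infty$. The two results cover every feasible instance in which strong duality holds, including every feasible Normalized Cut relaxation.**

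## I. Constrained Image Segmentation

Normalized Cuts [11] segments an image by partitioning a weighted graph on its pixels. Prior knowledge, such as the label of a pixel or the area of a segment, can often be expressed by linear equations in the labels. Homogeneous equations were treated in [14]. General ones were treated by Eriksson, Olsson and Kahl [4], whose Theorem 1 states that the relaxed problem has the same value as a dual problem in one variable.

The proof in [4] starts from the S-procedure and derives duality for a ratio under an inequality constraint. It then passes to an equality constraint, and applies that result twice in a chain involving two multipliers. One can also clear the denominator, as in Dinkelbach's method [3], and appeal to an S-lemma with equality [9], [13]. This moves the difficulty into the lemma. Its homogeneous form goes back to Finsler [5], and is known in operator theory as the Krein–Šmul'jan theorem, see [6]. Lemmas of this family have been proved by separation from the convex joint range of two forms [2], [9], by rank-one decomposition [12], by a connectedness argument [15] and by dual cone calculus [7]. A survey is given in [10].

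The most economical earlier argument we know, and the closest to ours, comes from the theory of indefinite inner products, see [1, Ch. II]. It compares one positive with one negative vector and then takes an infimum. The comparison requires the cross terms of the two forms to be controlled. Over the complex numbers this is done by choosing a phase, and over the reals by calculating with the roots of a quadratic. We keep the outline and remove the calculation. With a suitable multiplier the Lagrangian is affine on the line in question, and the comparison is immediate. Moving to the boundary along a direction of zero curvature is itself a familiar device from trust region methods [8].

We claim no novelty for the Finsler-type statement, Lemma 2 below. What we offer is a complete proof of the theorem in [4] that uses no S-procedure, separation theorem, eigenvalue or compactness argument under strict feasibility. We also determine what remains true when that condition fails. Algorithms and rounding are not considered.

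### A. Problem Formulation

Let $W$ be a symmetric $n\times n$ affinity matrix with non-negative entries, let $d=W1$, and let $D=\operatorname{diag}(d)$. With grouping constraints $Cz=b$, the relaxation studied in [4] is

$$\begin{aligned} \inf_z \quad & \frac{z^T(D-W)z}{z^T((1^Td)D-dd^T)z} \\ \text{s.t.}\quad & z^Tz=n,\quad Cz=b. \end{aligned} \tag{1}$$

Eliminating the linear constraints, as recalled in Section IV, gives a problem of the following type.

Let $\hat A_1,\hat A_2,\hat A_3$ be symmetric $(k+1)\times(k+1)$ matrices. *Throughout, $\hat A_2$ and $\hat A_3$ are positive semidefinite* and $\rho>0$. In [4], $\rho=n+1$. Write $q_i(x)=x^T\hat A_ix$ and

$$S=\{x: q_3(x)=\rho\},\qquad F=\{x\in S: x_{k+1}^2=1\}. \tag{2}$$

The primal problem and its dual are

$$\gamma^*=\inf_{x\in F}\frac{q_1(x)}{q_2(x)}, \tag{3}$$

$$\mu^*=\sup_{t\in\mathbb R}\theta(t),\qquad \theta(t)=\inf_{x\in S}\frac{q_1(x)+t(x_{k+1}^2-1)}{q_2(x)}. \tag{4}$$

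Since the forms are even, requiring $x_{k+1}=1$ in (3) does not change its value. This gives the inhomogeneous version of the problem in [4].

We read $\alpha/0$ as $+\infty$ if $\alpha\ge0$ and as $-\infty$ if $\alpha<0$. Then $\alpha/\beta\ge\gamma$ is equivalent to $\alpha\ge\gamma\beta$ for all $\beta\ge0$ and all real $\gamma$. Section V-B shows that nothing is gained by omitting zero denominators instead.

The two objectives agree on $F\subseteq S$, so weak duality, $\mu^*\le\gamma^*$, always holds. Theorem 1 of [4] asserts equality. We call the problem *feasible* if $F\neq\emptyset$, and we say that it has a *strict point* if

$$q_3(u)<\rho\quad\text{for some } u \text{ with } u_{k+1}=1. \tag{5}$$

Feasibility is assumed in Sections II and IV of [4]. Condition (5) is the hypothesis of Corollary 1 in [4], from which the theorem is deduced there. Neither is repeated in the statement of that theorem, and Section V shows that neither can simply be dropped.

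## II. Reformulation with One Homogeneous Constraint

As in [4], we merge the two constraints into the quadratic form

$$h(x)=x_{k+1}^2-q_3(x)/\rho. \tag{6}$$

On $S$ it equals $x_{k+1}^2-1$. For real $t$ and $\gamma$ we therefore have

$$\theta(t)\ge\gamma\iff q_1+th-\gamma q_2\ge0\ \text{ on } S. \tag{7}$$

A lower bound for the primal problem translates as follows.

*Lemma 1:* Let the problem be feasible and let $\gamma\le\gamma^*$ be real. Then $q=q_1-\gamma q_2$ is non-negative wherever $h=0$.

*Proof:* By the choice of $\gamma$, $q\ge0$ on $F$. Let $h(x)=0$. If $x_{k+1}\ne0$, then $x/x_{k+1}\in F$, and so $q(x)\ge0$. If $x_{k+1}=0$, then $q_3(x)=0$, and hence $\hat A_3x=0$. For any $\bar x\in F$ the whole line $\bar x+sx$ then lies in $F$, so that $q(x)=\lim_{s\to\infty}s^{-2}q(\bar x+sx)\ge0$. ∎

## III. Multipliers and Strong Duality

The next lemma produces the multiplier. It holds for any two real quadratic forms.

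*Lemma 2:* Suppose that $h$ takes both signs and that $q\ge0$ wherever $h=0$. Then

$$t=\inf\{q(v): h(v)=-1\} \tag{8}$$

is finite, and $q+th\ge0$ everywhere.

*Proof:* Let $h(u)>0$ and $h(v)=-1$. The form $g=q+q(v)h$ vanishes at $v$, so $g(u+sv)$ is an *affine* function of $s$. The function $h(u+sv)$ is positive at $s=0$ and negative for large $|s|$, so it has a zero on each side of $0$. At both zeros $g=q\ge0$, and therefore $g\ge0$ between them. In particular,

$$g(u)=q(u)+q(v)h(u)\ge0. \tag{9}$$

Taking the infimum over $v$ shows that $t$ is finite and that $q+th\ge0$ where $h>0$. Where $h=0$ this inequality is the hypothesis. Where $h<0$ it follows from (8) by scaling. ∎

*Theorem 1:* If the problem is feasible and has a strict point, then $\mu^*=\gamma^*$. When this value is finite, the supremum in (4) is attained.

*Proof:* Let $u$ be a strict point, so that $h(u)>0$. Choose $\bar x\in F$ with $\bar x_{k+1}=1$. Since $q_3(\bar x)\ne q_3(u)$, the vector $w=\bar x-u$ is not in the nullspace of $\hat A_3$. Its last coordinate is zero, so $h(w)=-q_3(w)/\rho<0$. Thus $h$ takes both signs.

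For every real $\gamma\le\gamma^*$, Lemmas 1 and 2 now give a $t$ with $q_1+th-\gamma q_2\ge0$, and then $\theta(t)\ge\gamma$ by (7). Together with weak duality this proves $\mu^*=\gamma^*$. For attainment, take $\gamma=\gamma^*$. ∎

This completes the proof of the theorem of [4] under the hypotheses used there.

### A. Problems without a Strict Point

We now treat the feasible problems that the argument in [4] does not reach. A related result is the regularized S-lemma [13, Theorem 2], which perturbs the objective by a positive definite form. Here the perturbation has to be a multiple of $q_2$, which may be singular.

*Theorem 2:* If the problem is feasible and has no strict point, then $\mu^*=\gamma^*$ or $\mu^*=-\infty$.

*Proof:* A vector with $h(x)>0$ has $x_{k+1}\ne0$ and can be scaled to a strict point. Hence $h$ is negative semidefinite, and its zeros form a subspace $K$.

Suppose that $\mu^*>-\infty$, and choose real $t_0,\gamma_0$ with $\theta(t_0)\ge\gamma_0$. By (7), the form $r=q_1+t_0h-\gamma_0q_2$ is non-negative on $S$. By scaling it is non-negative on $\{q_3>0\}$, which is dense because $\hat A_3\ne0$. So $r$ is positive semidefinite.

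It suffices to show that $\mu^*\ge\gamma$ for every real $\gamma$ with $\gamma_0<\gamma\le\gamma^*$. Put $\delta=\gamma-\gamma_0$. Lemma 1 gives $\delta q_2\le r$ on $K$. Write $x=x'+x''$ with $x'\in K$ and $x''\perp K$. The triangle inequality for the seminorms $\sqrt{\delta q_2}$ and $\sqrt r$ gives

$$\begin{aligned}\sqrt{\delta q_2(x)}&\le\sqrt{r(x')}+\sqrt{\delta q_2(x'')}\\ &\le\sqrt{r(x)}+\sqrt{r(x'')}+\sqrt{\delta q_2(x'')}\\ &\le\sqrt{r(x)}+\kappa\sqrt{-h(x)}.\end{aligned} \tag{10}$$

A constant $\kappa$ independent of $x$ exists because $h(x)=h(x'')$ and $-h$ is positive definite on $K^\perp$. For $\epsilon>0$, square (10) and use $(\alpha+\beta)^2\le(1+\epsilon)(\alpha^2+\beta^2/\epsilon)$ to obtain

$$\frac{\delta}{1+\epsilon}\,q_2\le r-\frac{\kappa^2}{\epsilon}\,h. \tag{11}$$

By (7), $\theta(t_0-\kappa^2/\epsilon)\ge\gamma_0+\delta/(1+\epsilon)$. Letting $\epsilon\to0$ gives $\mu^*\ge\gamma$. ∎

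*Corollary 1:* A feasible problem has a duality gap if and only if $\mu^*=-\infty<\gamma^*$. There is no gap if it has a strict point, if $\hat A_1$ is positive semidefinite, or if $\hat A_2$ is positive definite.

*Proof:* Apply Theorems 1 and 2, noting that $\theta(0)>-\infty$ in the last two cases. ∎

## IV. The Dual Problem for Relaxed Normalized Cuts

We return to (1), and assume that it has a feasible point $z_0$. Let $N$ be the matrix whose first $k$ columns are a basis for the nullspace of $C$, each extended by a zero, and whose last column is $[z_0^T\ 1]^T$. The map $x\mapsto Nx$ preserves the last coordinate. It sends the vectors with $x_{k+1}=1$ bijectively onto the vectors $[z^T\ 1]^T$ with $Cz=b$.

Let $L$ and $M$ be the matrices in the numerator and denominator of (1), each extended by a zero row and column. Then (1) is problem (3) with

$$\hat A_1=N^TLN,\quad \hat A_2=N^TMN,\quad \hat A_3=N^TN,\quad \rho=n+1. \tag{12}$$

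Let $E$ denote the symmetric matrix of $h$.

*Corollary 2:* If (1) is feasible, then its value equals

$$\sup\{\gamma:\ \hat A_1+tE-\gamma\hat A_2\succeq0\ \text{ for some } t\in\mathbb R\}. \tag{13}$$

*Proof:* The identities

$$\begin{aligned} z^T(D-W)z&=\tfrac12\textstyle\sum_{i,j}w_{ij}(z_i-z_j)^2,\\ z^T((1^Td)D-dd^T)z&=\tfrac12\textstyle\sum_{i,j}d_id_j(z_i-z_j)^2 \end{aligned} \tag{14}$$

show that $\hat A_1$ and $\hat A_2$ are positive semidefinite, so Corollary 1 applies. Since $\hat A_3$ is positive definite, every non-zero vector can be scaled into $S$. By (7), the value (13) is then $\mu^*$. ∎

When $\hat A_2$ is positive definite, (13) is the supremum over $t$ of the smallest generalized eigenvalue of $(\hat A_1+tE,\hat A_2)$. This is the quantity computed in [4].

## V. Validation of the Hypotheses

### A. Three Examples

In each example $k=n=2$ and $\rho=3$, and the forms $q_2$ and $q_3$ are positive semidefinite.

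*1) A gap without a strict point:* The following is adapted from a standard example, see [13]. Let

$$q_1=2x_1x_2,\qquad q_2=x_3^2,\qquad q_3=3(x_1^2+x_3^2). \tag{15}$$

On $F$ we have $x_1=0$ and $q_2=1$, so $\gamma^*=0$. At the points of $S$ with $x_1=x_3=1/\sqrt2$, the quotient in (4) equals $2\sqrt2\,x_2-t$, which is unbounded below. Hence $\mu^*=-\infty$. Theorem 1 of [4] is therefore false as printed, even for feasible problems, and the second alternative in Theorem 2 does occur.

*2) A gap without feasibility:* Let $q_1=q_2=x_2^2$ and $q_3=x_3^2$. Condition (5) holds, but $F$ is empty and $\gamma^*=+\infty$. For $x_2\ne0$ the quotient in (4) is $1+2t/x_2^2$, so $\mu^*\le1$.

*3) No gap and no optimal multiplier:* Let $q_1=(x_1+x_3)^2$, $q_2=x_1^2+x_3^2$ and $q_3=3q_2$. Corollary 1 gives $\mu^*=\gamma^*=1$. However, $q_1+th-q_2=2x_1x_3-tx_1^2$ takes negative values on $S$ for every $t$. Attainment in Theorem 1 thus depends on the strict point.

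### B. Vanishing Denominators

Suppose that the problem is feasible, that $\hat A_2\neq0$, and that the points with $q_2=0$ are omitted from (3) and (4). The function $\theta$ does not change, because the homogeneous inequality in (7) extends from the dense cone $\{q_2>0,\ q_3>0\}$ to the whole space.

The primal value does not change either, unless some point of $F$ has $q_2=0$ and $q_1<0$. Such a point cannot exist if $q_2>0$ on $F$, or in problem (1). If one does exist, then $\mu^*=-\infty$ under both conventions. Equality then holds only when the primal value is $-\infty$, where it follows from weak duality.

## VI. Conclusions

For feasible problems with a strict point, the strong duality theorem of [4] follows from the fact that an affine function which is non-negative at both ends of a chord is non-negative along it. The argument also gives an optimal multiplier when the value is finite, namely (8) with $q=q_1-\gamma^*q_2$.

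Without a strict point the printed theorem can fail. For feasible problems it does so only when the dual function is identically $-\infty$, and this never happens for relaxed Normalized Cuts.
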